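# Tempered Mean-Field Variational Inference Competes with Exact Bayes in Biclustering Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for variational inference (VI) in biclustering typically assume separated classes of comparable size, or describe only the worst case. We compare VI with exact Bayesian inference one model at a time. A matrix with $N$ entries is observed at rate $p$. We fit $K_1\times K_2$ blocks by globally maximizing the mean-field evidence lower bound, with the likelihood raised to a power $\alpha\in(1/2,1)$. The response family is assumed to be finite dimensional, with Kullback–Leibler divergence at most a multiple of squared Hellinger distance.

We prove that the squared Hellinger risk is at most $C/(1-\alpha)$ times the sum of two terms. One is the parametric term $K_1K_2\log N/(pN)$. The other is the risk, at rate $(2\alpha-1)p$, of the Bayes rule that knows the true parameters. The constant $C$ depends only on the response family. Class sizes, separations and the aspect ratio are arbitrary, and the numbers of classes may be over-specified. Under-specified fits and general matrices incur an additional approximation term. For the untempered lower bound, the same quantities control the gap to the maximal log-likelihood. Tempered VI also competes with oracles that know all labels of the other mode and observe at rate $(\alpha-1/2)p$. No estimator can do this for all models if the oracles observe at rate $cp$ with $c>1/2$.

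## 1. Introduction

Many data sets are tables whose rows and columns both fall into groups, such as examinees and questions, tumors and genes, or customers and products. Biclustering (Hartigan, 1972) models such a table by giving each row and each column a latent label. The likelihood then sums over exponentially many labelings. In practice it is replaced by a variational lower bound in which all labels are independent. The basic statistical question is how much this replacement costs.

Fang and Li (2021) studied this question for identifiable models whose class proportions are bounded below and whose observation rate is high enough to recover every label. The posterior is then almost a point mass, so independence costs almost nothing. They left the case of misspecified class numbers open. When classes are numerous, rare or similar, or when observations are scarce, the posterior remains uncertain and its coordinates are dependent. Mean-field approximations can be misleading in such regimes (Ghorbani et al., 2019). A minimax bound does not measure the damage, because a given model can be far easier than the hardest model of its size.

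We therefore compare VI with the best procedure for the model that generated the data. Under two regularity conditions on the response family, every biclustering model with at most $K_1\times K_2$ blocks satisfies

$$
\text{risk of tempered VI at rate }p\ \le\ \frac{C}{1-\alpha}\left\{\text{Bayes risk at rate }(2\alpha-1)p+\frac{K_1K_2\log N}{pN}\right\}.
$$

Here VI means the global maximizer, and $\alpha<1$ can be arbitrarily close to one. Thus an arbitrarily small fraction of extra data compensates for the mean-field restriction, up to a constant factor in risk and the cost of learning the block parameters. The constant grows as that fraction shrinks. We also bound the variational gap of the untempered method. Finally, we show that knowing the labels of the other mode is worth a factor of at most two in sample size, in the same sense, and that two is attained.

Section 2 defines the estimator and the benchmarks. Section 3 states the results and relates them to earlier work. Section 4 concludes, and the Appendix contains the proofs.

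**Notation.** We write $[m]=\{1,\dots,m\}$. Matrices have size $m_1\times m_2$, and $N=m_1m_2\ge2$. The index $a\in\{1,2\}$ refers to rows or columns. Inequalities between pairs hold coordinatewise. Kullback–Leibler divergence is $KL$, and mutual information is $I(\cdot\,;\cdot)$.

## 2. Preliminary

Let $\{f_\theta:\theta\in\mathcal B\}$ be a family of densities. For parameters $\theta,\theta'$, and for $\mathcal B$-valued arrays $V,V'$ of the same shape, put

$$
h^2(\theta,\theta')=1-\int\sqrt{f_\theta f_{\theta'}},\qquad H(V,V')=\sum_e h^2(V_e,V'_e).
$$

A *sample of $V$ at rate $r$* reveals each entry $e$ independently with probability $r$. A revealed entry is an independent draw from $f_{V_e}$. We write $P^r_V$ for the law of the sample and for its density.

The data $(Y_{ij})_{(i,j)\in\Omega}$ are a sample of $\Theta^*\in\mathcal B^{m_1\times m_2}$ at rate $p\in(0,1]$. Set

$$
\ell(\Theta)=\sum_{(i,j)\in\Omega}\log f_{\Theta_{ij}}(Y_{ij}).
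$$

Given $\theta\in\mathcal B^{K_1\times K_2}$ and labels $z=(z_1,z_2)\in[K_1]^{m_1}\times[K_2]^{m_2}$, let $\theta[z]$ be the matrix with entries $\theta_{z_{1i}z_{2j}}$. For class probabilities $\pi=(\pi_1,\pi_2)$, write $\pi(z)=\prod_{a,i}\pi_a(z_{ai})$.

In the *biclustering model* with $J=(J_1,J_2)$ classes, $z^*\sim\pi^*$ and $\Theta^*=\theta^*[z^*]$. The likelihood is $L(\theta,\pi)=\sum_z\pi(z)e^{\ell(\theta[z])}$.

**Variational approximation.** Fix a nonempty set $\mathcal K\subset[m_1]\times[m_2]$ of candidate class numbers. A *fit* is $\xi=(K,\theta,\pi,q)$, where $K\in\mathcal K$ and $q(z)=\prod_{a,i}\phi_{ai}(z_{ai})$ is a product distribution. Define

$$
\mathrm{ELBO}_\alpha(\xi)=\alpha\,\mathbb E_{z\sim q}\,\ell(\theta[z])-KL(q\|\pi),\qquad F_\alpha(\xi)=\mathrm{ELBO}_\alpha(\xi)-\mathrm{pen}(K),
\tag{1}
$$

where $\mathrm{pen}(K)=(2d+14)K_1K_2\log N$ and $d$ is the constant in Assumption A2 below.

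The objective of Fang and Li (2021) is $\mathrm{ELBO}_1$. Tempering only multiplies the log-likelihood terms in their coordinate updates by $\alpha$. The penalty has no effect when $\mathcal K$ has one element.

The *variational estimator* $\hat\xi$ is any measurable fit with $F_\alpha(\hat\xi)\ge\sup_\xi F_\alpha(\xi)-1$. We evaluate a fit by

$$
\mathrm{Loss}(\xi)=\frac1N\,\mathbb E_{z\sim q}H(\theta[z],\Theta^*).
$$

By convexity, this also bounds the average squared Hellinger error of the predictive densities $\mathbb E_qf_{\theta[z]_{ij}}$.

**Benchmarks.** Let $\Pi$ be a law for $\Theta^*$. The Bayes risk $R_\Pi(r)$ is the infimum of $\mathbb EH(\check\Theta,\Theta^*)/N$ over all $\mathcal B$-valued, possibly randomized, estimators based on a sample at rate $r$. The estimator may depend on $\Pi$ and has no computational restriction.

For a fixed matrix, let $R^*(\Theta^*;r)$ be the Bayes risk when its rows and columns are permuted uniformly and independently. This is the risk of an oracle that knows $\Theta^*$ except for the order of its rows and columns.

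## 3. Estimation Bound of Variational Estimator

Both assumptions concern the response family alone.

**Assumption A1:** There is a constant $b$ such that $KL(f_\theta\|f_{\theta'})\le b\,h^2(\theta,\theta')$ for all $\theta,\theta'\in\mathcal B$.

**Assumption A2:** There is a constant $d\ge0$ with the following property. For each $\eta\in(0,1/2]$ there is a set of at most $\eta^{-d}$ densities such that every $f_\theta$ satisfies $f_\theta\le(1+\eta)g$ pointwise for some $g$ in the set.

Both hold for a minimal exponential family on a compact subset of the interior of its natural parameter space. There, $KL$ and $h^2$ are comparable to $\|\theta-\theta'\|^2$, and the upper envelope of the densities over a cell of diameter $\delta$ has integral $1+O(\delta)$. This covers Gaussian, Bernoulli, multinomial and Poisson responses. The assumptions also hold for sparse Bernoulli responses with probabilities in $[\tau/c,c\tau]\subset(0,1/2]$, with constants that depend on $c$ but not on $\tau$.

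### 3.1. Theoretical Results

**Comparison with exact Bayes.** The main result is a finite-sample bound for each individual matrix.

**Theorem 1.** *Under Assumptions A1–A2, let $\alpha\in(1/2,1)$. For every $\Theta^*\in\mathcal B^{m_1\times m_2}$ and every $p\in(0,1]$,*

$$
\mathbb E\,\mathrm{Loss}(\hat\xi)\le\frac1{1-\alpha}\left\{24b^2R^*\big(\Theta^*;(2\alpha-1)p\big)+\min_{K\in\mathcal K}\left[26b\,\mathrm{app}_K(\Theta^*)+\frac{\mathrm{pen}(K)}{pN}\right]\right\},
\tag{2}
$$

*where $\mathrm{app}_K(\Theta^*)=\inf_{\theta,z}H(\theta[z],\Theta^*)/N$ is the error of the best $K_1\times K_2$ block approximation.*

**Corollary 1.** *Under the conditions of Theorem 1, let $K\in\mathcal K$. Let $\Pi$ be the law of $\Theta^*$ in any biclustering model with $J\le K$. Then*

$$
\mathbb E\,\mathrm{Loss}(\hat\xi)\le\frac1{1-\alpha}\left\{24b^2R_\Pi\big((2\alpha-1)p\big)+\frac{\mathrm{pen}(K)}{pN}\right\}.
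\tag{3}
$$

*Likewise, let $\mathcal C$ be any set of $K_1\times K_2$ block matrices that is closed under row and column permutations. The maximal risk of $\hat\xi$ over $\mathcal C$ satisfies (3), with $R_\Pi$ replaced by the minimax risk over $\mathcal C$.*

Because the observation rate changes only by the factor $2\alpha-1$, sharp thresholds transfer to VI. Fix the response family and $\epsilon>0$. Take any sequence of models, and any scale $s_N$ with $K_1K_2\log N/(pN)=o(s_N)$. Suppose that some estimator has risk $o(s_N)$ at rate $p/(1+\epsilon)$. Then the variational estimator with $2\alpha-1=1/(1+\epsilon)$ has risk $o(s_N)$ at rate $p$. One need not know where the threshold lies.

**The untempered lower bound.** At $\alpha=1$, the same benchmark controls the distance from the ELBO to the likelihood.

**Theorem 2.** *Under Assumptions A1–A2, let $\mathcal K=\{K\}$. For every $\Theta^*$ and $p$,*

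$$
\mathbb E\Big[\sup_{\theta,\pi}\log L(\theta,\pi)-\sup_\xi\mathrm{ELBO}_1(\xi)\Big]\le pN\big\{48b^2R^*(\Theta^*;p)+51b\,\mathrm{app}_K(\Theta^*)\big\}+2\,\mathrm{pen}(K).
$$

At a maximizer of $\mathrm{ELBO}_1$, the bracket on the left is the sum of two nonnegative terms. One is the log-likelihood deficit of the variational parameter estimate. The other is the divergence of $\hat q$ from the exact posterior at that estimate. Theorem 2 bounds both, whether or not the labels can be recovered.

The risk bound (2) itself cannot hold for all maximizers at $\alpha=1$, with any finite constant. Take Bernoulli responses with $\mathcal B=[1/4,3/4]$, and let $m_2=1$, $p=1$, $K=(2,1)$ and $\Theta^*\equiv1/2$. The choice $\theta=(1/4,3/4)$, with suitable $\pi$ and the exact posterior, maximizes $\mathrm{ELBO}_1$. Its loss does not decrease with $m_1$.

**Comparison with one-mode oracles.** In a biclustering model, let $R_1(r)$ be the Bayes risk at rate $r$ when the column labels $z_2^*$ are also given. Define $R_2(r)$ in the same way with the row labels given. Each is the risk in an ordinary mixture problem with known components.

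**Theorem 3.** *Under Assumptions A1–A2, let $\alpha\in(1/2,1)$ and $r_0=(\alpha-1/2)p$. For every biclustering model and every $K\in\mathcal K$ with $K\ge J$,*

$$
\max_aR_a(p)\le R_\Pi(p)\le\mathbb E\,\mathrm{Loss}(\hat\xi)\le\frac1{1-\alpha}\left\{3b^2\big[R_1(r_0)+R_2(r_0)\big]+\frac{\mathrm{pen}(K)+2(J_1^2+J_2^2)\log N}{pN}\right\}.
\tag{4}
$$

*Moreover, with $\delta_{kk'}=\sum_l\pi_2^*(l)h^2(\theta^*_{kl},\theta^*_{k'l})$,*

$$
R_1(r)\le\sum_{k<k'}\sqrt{\pi_1^*(k)\pi_1^*(k')}\;\delta_{kk'}\,e^{-r(m_2-1)\delta_{kk'}},
\tag{5}
$$

*and symmetrically for $R_2$.*

A pair of classes contributes little to (5) when the classes are far apart, and also when they are nearly equal. This explains why no separation condition is needed.

**Lower bound.** As $\alpha\uparrow1$, the oracles in (4) receive half as much data as VI. That fraction cannot be increased, even if VI is replaced by exact Bayes.

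**Theorem 4.** *Under Assumptions A1–A2, fix $\theta_0,\theta_1\in\mathcal B$ with $\kappa=KL(f_{\theta_1}\|f_{\theta_0})>0$. Let $m_1=m_2=m\to\infty$ and $\varepsilon=m^{-1/2}$. Consider the model with $\pi_1^*=\pi_2^*=(1-\varepsilon,\varepsilon)$, $\theta^*_{22}=\theta_1$, and all other block parameters equal to $\theta_0$. For a constant $c>0$, let*

$$
p=\frac{c\log(1/\varepsilon)}{\kappa\varepsilon m}.
$$

1. *If $c>1$, then $R_1(p)+R_2(p)=o(\varepsilon^2)$.*
2. *If $c<2$, then $\liminf R_\Pi(p)/\varepsilon^2>0$.*
3. *If $c>2$, $(2,2)\in\mathcal K$, and $\alpha\in(1/2+1/c,1)$ is fixed, then $\mathbb E\,\mathrm{Loss}(\hat\xi)=o(\varepsilon^2)$.*

In this example $\log N/(pN)=o(\varepsilon^2)$. For $c'>1/2$, choose $c\in(1/c',2)$. Parts 1 and 2 then show that no estimator satisfies the upper bound in (4) with $r_0=c'p$, whatever the constants.

**Unknown numbers of classes.** For a fixed over-specified $K$, the bound (3) changes only in its parametric term. For an under-specified $K$, the bound (2) adds a multiple of the best approximation error. With $\mathcal K=[m_1]\times[m_2]$, a single estimator attains the best of these bounds.

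**Connection to the literature.** Celisse et al. (2012), Bickel et al. (2013), Brault et al. (2020) and Fang and Li (2021) analyze VI for block models in regimes where the label posterior concentrates. Gao et al. (2016) give minimax rates for biclustering. Gaucher and Klopp (2021) prove minimax optimality of a variational estimator in identifiable stochastic block models with missing links.

Zhang and Zhou (2020), Zhou and Amini (2020) and Liu et al. (2026) obtain oracle misclassification exponents under separation and class-size conditions. Within those conditions their results are sharper than ours, and they come with efficient algorithms. Our bounds are uniform over all class structures.

Tempered posteriors and their variational approximations are studied by Zhang (2006), Alquier and Ridgway (2020) and Yang et al. (2020). The closest method is the localization of Catoni (2007), developed for VI by Khribch and Alquier (2024). Their variational rates assume a dimension condition and a member of the variational family close to a localized prior. We construct a suitable product distribution for every matrix, and bound the remaining complexity by the exact Bayes risk.

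Oracle comparisons of this kind come from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). Wu et al. (2025) develop variational empirical Bayes methods for exchangeable arrays. Our Lemma 2 uses an inequality of Haussler and Opper (1997), and Lemma 3 starts from the usual test channel of rate–distortion theory. The threshold in Theorem 4 is of a type known from submatrix localization (Hajek et al., 2018). Its role here is to show that Theorem 3 is sharp.

**Technical challenges.** The usual analysis compares $\hat\xi$ with a point mass at the true labels and pays $m_1\log K_1+m_2\log K_2$. That cost can be much larger than $pN$ times the Bayes risk, so it must be cancelled with coefficient exactly one.

We bound the objective above and below using the same mutual information. For the upper bound, we view tempering as setting aside a random part of the matrix. For the lower bound, we turn a bound on prior mass into independent row and column distributions. The mutual information then cancels.

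## 4. Conclusion

Under A1–A2, tempered mean-field inference matches exact Bayesian inference in every biclustering model, up to a constant factor in risk, a small change in observation rate and a parametric term. The results concern global maximizers, and we do not show that coordinate ascent finds them. If the optimization error has expectation $\Delta$, the same proofs add $\Delta/\{2(1-\alpha)pN\}$ to the risk bounds. The multiplicative constants are not sharp. For the untempered estimator we have bounded the variational gap, and we make no claim about the risk of its predictive densities.

## Appendix: Proofs

Throughout, $\alpha\in(1/2,1]$ and

$$
\beta=2(1-\alpha),\qquad r=(1-\beta)p,\qquad t=6bp.
$$

We use $m_a+1\le N^2$ and $K_1+K_2\le2K_1K_2$ without comment. For any rate $s\in(0,1]$, independence and A1 give

$$
KL(P^s_V\|P^s_{V'})\le bsH(V,V'),\qquad\int\sqrt{P^s_VP^s_{V'}}=\prod_e\big(1-sh^2(V_e,V'_e)\big)\le e^{-sH(V,V')}.
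\tag{6}
$$

The embedding $\theta\mapsto\sqrt{f_\theta/2}$ makes $H$ a squared Hilbert distance. Hence, for independent identically distributed $V,V'$ and any fixed array $v$,

$$
\mathbb EH(V,V')\le2\,\mathbb EH(V,v).
\tag{7}
$$

### A.1. An upper bound on the objective

**Lemma 1.** *There is a function $U$ of $\Theta^*$ and the data with the following properties.*

*(i) For all $K\in\mathcal K$, all $\theta,\pi$, and every distribution $q$, product or not,*

$$
F_\alpha(\xi)-\alpha\ell(\Theta^*)+\beta p\,\mathbb E_qH(\theta[z],\Theta^*)\le U.
$$

*(ii) $U$ is unchanged when the same row and column permutations are applied to $\Theta^*$ and to the data.*

*(iii) If $\Theta^*$ has a finitely supported law and $X$ is a sample of $\Theta^*$ at rate $r$, then $\mathbb EU\le3-I(\Theta^*;X)$.*

*Proof.* Draw marks $M_{ij}\sim\mathrm{Bernoulli}(1-\beta)$, independently of each other and of everything else. Define

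$$
\Psi(z,\theta)=\sum_{(i,j)\in\Omega}\frac{1+M_{ij}}2\log\frac{f_{\theta[z]_{ij}}}{f_{\Theta^*_{ij}}}(Y_{ij})+p\sum_{i,j}(1-M_{ij})\,h^2(\theta[z]_{ij},\Theta^*_{ij}).
$$

Since $\mathbb E(1+M_{ij})/2=\alpha$, the left side of (i) equals

$$
\mathbb E_M\big[\mathbb E_q\Psi(z,\theta)-KL(q\|\pi)\big]-\mathrm{pen}(K).
$$

By the Gibbs variational inequality, this is at most

$$
\mathbb E_M\log\Big\{e^{-\mathrm{pen}(K)}\sum_z\pi(z)e^{\Psi(z,\theta)}\Big\}.
\tag{8}
$$

Let $\mathcal G$ be the set from A2 with $\eta=N^{-2}$. If $f_\theta\le(1+\eta)g$, then $\|\sqrt{f_\theta}-\sqrt g\|_2^2\le\|f_\theta-g\|_1\le2\eta$. Replacing $f_\theta$ by $g$ therefore changes its squared Hellinger distance to any density by at most $\sqrt{2\eta}$.

Extend the definitions of $\Psi$ and $P^r$ to arrays of densities. For each $\theta$ there is then $g\in\mathcal G^{K_1\times K_2}$ with

$$
\Psi(z,\theta)\le\Psi(z,g)+N\eta+N\sqrt{2\eta}\le\Psi(z,g)+3\quad\text{for all }z.
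$$

Let $\mathcal P_K$ be the set of pairs of empirical class frequencies, so that $|\mathcal P_K|\le N^{4K_1K_2}$. The empirical frequencies of $z$ maximize $\pi(z)$, so $\pi(z)\le\sum_{\pi'\in\mathcal P_K}\pi'(z)$. Thus (8) is at most

$$
U:=3+\mathbb E_M\log Z,\qquad Z=\sum_{K\in\mathcal K}e^{-\mathrm{pen}(K)}\sum_{\pi'\in\mathcal P_K}\ \sum_{g\in\mathcal G^{K_1\times K_2}}\ \sum_z\pi'(z)e^{\Psi(z,g)}.
$$

This proves (i). The definition of $U$ gives (ii).

For (iii), let $X$ consist of the entries that are both marked and observed. It is a sample at rate $r$. Condition on $(\Theta^*,M,X)$ and integrate over the observation indicators and values of the unmarked entries. In each term of $Z$, such an entry contributes a factor

$$
(1-ph^2)e^{ph^2}\le1,
$$

where $h$ is the Hellinger distance between its true density and the density assigned by $g[z]$. The marked entries contribute their likelihood ratio. Therefore

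$$
\mathbb E[Z\mid\Theta^*,M,X]\le\frac{Q(X)}{P^r_{\Theta^*}(X)},\qquad Q=\sum_{K,\pi',g,z}e^{-\mathrm{pen}(K)}\pi'(z)P^r_{g[z]}.
$$

Since $|\mathcal K|\le N$, the total mass of $Q$ is at most $\sum_Ke^{-\mathrm{pen}(K)}N^{(2d+4)K_1K_2}\le1$. Let $\bar P$ be the marginal density of $X$. Two applications of Jensen's inequality give

$$
\mathbb E\log Z\le\mathbb E\log\frac{Q(X)}{\bar P(X)}-I(\Theta^*;X)\le-I(\Theta^*;X).\qquad\square
$$

### A.2. Prior mass, information and Bayes risk

**Lemma 2.** *Let $V$ be a $\mathcal B$-valued array with finitely supported law $\mu$. Let $X$ be a sample of $V$ at rate $s\in(0,1]$, and let $\check V$ be any $\mathcal B$-valued estimator based on $X$. For every $T>0$,*

$$
-\mathbb E\log\sum_v\mu(v)e^{-TH(v,V)}\le I(V;X)+bT\,\mathbb EH(\check V,V).
$$

*Proof.* Let $n=\lceil T/s\rceil$. Let $\mathbf X=(X_1,\dots,X_n)$ be conditionally independent samples at rate $s$, with $X_1=X$. Write $P_v$ for the density of $\mathbf X$ given $V=v$. Put $\bar P=\sum_v\mu(v)P_v$ and $S=\sum_v\mu(v)\sqrt{P_v}$. Then

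$$
I(V;\mathbf X)=-\mathbb E\log\frac S{\sqrt{P_V}}-\mathbb E\log\frac{\bar P}{S\sqrt{P_V}}.
$$

The second ratio has expectation one. Given $V$, the first has expectation $\sum_v\mu(v)\int\sqrt{P_vP_V}$. Jensen's inequality and (6) yield the Haussler–Opper bound

$$
I(V;\mathbf X)\ge-\mathbb E\log\sum_v\mu(v)e^{-TH(v,V)}.
$$

By the chain rule, $I(V;\mathbf X)=I(V;X_1)+I(V;X_2,\dots,X_n\mid X_1)$. Among all predictive laws based on $X_1$, the conditional law of $(X_2,\dots,X_n)$ minimizes the expected divergence from $(P_V^s)^{\otimes(n-1)}$. Comparing it with $(P^s_{\check V})^{\otimes(n-1)}$ gives

$$
I(V;X_2,\dots,X_n\mid X_1)\le(n-1)\,bs\,\mathbb EH(\check V,V)\le bT\,\mathbb EH(\check V,V).
$$

For a randomized estimator, average this bound over its randomization. $\square$

### A.3. Constructing a mean-field competitor

Fix $\Theta^*$, with rows $x_{1i}$ and columns $x_{2j}$. Fix a $K_1\times K_2$ block matrix $\Theta^\circ=\theta^\circ[z^\circ]$ with $K\in\mathcal K$, and put $H^\circ=H(\Theta^\circ,\Theta^*)$. For finitely supported laws $\rho_1$ on $\mathcal B^{m_2}$ and $\rho_2$ on $\mathcal B^{m_1}$, define

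$$
\Phi_a(\rho_a)=-\sum_{i\in[m_a]}\log\sum_u\rho_a(u)e^{-tH(u,x_{ai})},\qquad\Phi(\rho)=\Phi_1(\rho_1)+\Phi_2(\rho_2).
$$

**Lemma 3.** *For every $\rho$ there is a fit $\xi^\circ=(K,\theta^\circ,\pi,q)$, not depending on the data, such that*

$$
\mathbb E\big[\mathrm{ELBO}_\alpha(\xi^\circ)-\alpha\ell(\Theta^*)\big]\ge-\Phi(\rho)-3bpH^\circ.
$$

*Proof.* Independently for $a=1,2$, generate a Markov chain $i_a\to u_a\to i'_a$ as follows.

- The index $i_a$ is uniform on $[m_a]$.
- Given $i_a=i$, the law of $u_a$ is proportional to $\rho_a(u)e^{-tH(u,x_{ai})}$.
- Given $u_a$, the index $i'_a$ is a conditionally independent copy of $i_a$.

In particular, $i'_a$ is uniform. By the definition of the second step,

$$
\frac{\Phi_a(\rho_a)}{m_a}=\mathbb E\,KL\big(\mathrm{law}(u_a\mid i_a)\,\|\,\rho_a\big)+t\,\mathbb EH(u_a,x_{ai_a}).
$$

The first term is at least $I(i_a;u_a)\ge I(i_a;i'_a)$. Applying (7) conditionally on $u_a$ to the second term gives

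$$
\Phi_a(\rho_a)\ge m_aI(i_a;i'_a)+\frac t2\,m_a\,\mathbb EH(x_{ai'_a},x_{ai_a}).
\tag{9}
$$

Let $\pi_a$ be the law of $z^\circ_{ai'_a}$, and let $\phi_{ai}$ be its conditional law given $i_a=i$. For $q=\prod_{a,i}\phi_{ai}$,

$$
KL(q\|\pi)=\sum_am_aI(i_a;z^\circ_{ai'_a})\le\sum_am_aI(i_a;i'_a).
\tag{10}
$$

Because the two chains are independent,

$$
\mathbb E_qH(\theta^\circ[z],\Theta^*)=N\,\mathbb Eh^2(\Theta^\circ_{i'_1i'_2},\Theta^*_{i_1i_2}).
$$

Apply the triangle inequality through $\Theta^*_{i'_1i'_2}$ and $\Theta^*_{i_1i'_2}$. All four indices are uniform, so

$$
\mathbb E_qH(\theta^\circ[z],\Theta^*)\le3H^\circ+3\sum_am_a\,\mathbb EH(x_{ai'_a},x_{ai_a}).
\tag{11}
$$

By (6) and $\alpha\le1$, the expectation in the lemma is at least $-bp\,\mathbb E_qH(\theta^\circ[z],\Theta^*)-KL(q\|\pi)$. Since $t/2=3bp$, inequalities (9)–(11) finish the proof. $\square$

Let $\gamma$ be a uniformly random pair of row and column permutations, and set

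$$
\Lambda(T)=-\log\mathbb E_\gamma e^{-TH(\gamma\Theta^*,\Theta^*)}.
$$

**Lemma 4.** *There is $\rho$ such that $\Phi(\rho)\le\Lambda(8t)+8tH^\circ+8K_1K_2\log N$.*

*Proof.* For a labeling $z_a$, define the cost of representing each class by one true row or column:

$$
W_a(z_a)=\min_{\sigma:[K_a]\to[m_a]}\sum_iH(x_{a,\sigma(z_{ai})},x_{ai}).
$$

Within a class of $z_1$, all rows of $\theta^\circ[z]$ are equal. Choose the representative uniformly from the class and apply (7), with $v$ equal to that common row. Summing over classes, and arguing in the same way for columns, gives

$$
W_a(z_a)\le2H(\theta^\circ[z],\Theta^*),\qquad a=1,2.
$$

Write $\gamma\Theta^\circ=\theta^\circ[z]$. Here $z_1,z_2$ are independent uniform rearrangements of $z_1^\circ,z_2^\circ$. The triangle inequality gives

$$
W_1(z_1)+W_2(z_2)\le4H(\gamma\Theta^\circ,\Theta^*)\le8H^\circ+8H(\gamma\Theta^*,\Theta^*).
$$

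Consequently,

$$
e^{-\Lambda(8t)}\le e^{8tH^\circ}\prod_a\mathbb Ee^{-tW_a(z_a)}.
\tag{12}
$$

Let $\pi_a^\circ$ be the empirical distribution of $z_a^\circ$. Under independent sampling from $\pi_a^\circ$, the rearrangements of $z^\circ_a$ are equally likely, and their total probability is at least $(m_a+1)^{-K_a}$ (Cover and Thomas, 2006, Section 11.1). Replacing the optimal $\sigma$ by a sum over all $\sigma$, we obtain

$$
\mathbb Ee^{-tW_a(z_a)}\le(m_a+1)^{K_a}\sum_\sigma\prod_i\sum_k\pi_a^\circ(k)e^{-tH(x_{a,\sigma(k)},x_{ai})}.
$$

Each product equals $e^{-\Phi_a(\rho_a)}$ for the law $\rho_a$ that puts weight $\pi_a^\circ(k)$ on $x_{a,\sigma(k)}$. There are $m_a^{K_a}$ maps $\sigma$. Choosing the best one gives $\mathbb Ee^{-tW_a(z_a)}\le N^{4K_a}e^{-\Phi_a(\rho_a)}$. Substitute this into (12). $\square$

### A.4. Proofs of Theorems 1 and 2 and Corollary 1

Let $V=\gamma\Theta^*$, let $X$ be a sample of $V$ at rate $r$, and put $I_0=I(V;X)$. By Lemma 1(ii), $\mathbb EU$ is the same for every rearrangement of $\Theta^*$. Part (iii), applied to the law of $V$, therefore gives

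$$
\mathbb EU\le3-I_0
\tag{13}
$$

under the fixed matrix $\Theta^*$.

For the law of $V$, the left side of Lemma 2 is $\Lambda(T)$. Taking $T=8t=48bp$ and the infimum over estimators gives

$$
\Lambda(8t)\le I_0+48b^2pNR^*(\Theta^*;r).
$$

Lemmas 3 and 4 now supply a fit $\xi^\circ$ with

$$
\mathbb E\big[\alpha\ell(\Theta^*)-\mathrm{ELBO}_\alpha(\xi^\circ)\big]\le I_0+48b^2pNR^*(\Theta^*;r)+51bpH^\circ+8K_1K_2\log N.
\tag{14}
$$

*Theorem 1.* Lemma 1(i) and the inequality $F_\alpha(\hat\xi)\ge F_\alpha(\xi^\circ)-1$ imply

$$
\beta pN\,\mathrm{Loss}(\hat\xi)\le U+1+\mathrm{pen}(K)+\alpha\ell(\Theta^*)-\mathrm{ELBO}_\alpha(\xi^\circ).
\tag{15}
$$

Take expectations and use (13) and (14). The terms $I_0$ cancel. Since $4+8K_1K_2\log N\le\mathrm{pen}(K)$,

$$
\beta pN\,\mathbb E\,\mathrm{Loss}(\hat\xi)\le48b^2pNR^*(\Theta^*;r)+51bpH^\circ+2\,\mathrm{pen}(K).
$$

Divide by $2(1-\alpha)pN$ and take the infimum over $\Theta^\circ$ and $K$. $\square$

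*Theorem 2.* Set $\alpha=1$, so that $r=p$. Taking $q$ to be the exact posterior in Lemma 1(i) gives

$$
\sup_{\theta,\pi}\log L(\theta,\pi)-\ell(\Theta^*)\le U+\mathrm{pen}(K).
$$

Combine this with (13), (14) and $\sup_\xi\mathrm{ELBO}_1(\xi)\ge\mathrm{ELBO}_1(\xi^\circ)$. Then take the infimum over $\Theta^\circ$. $\square$

*Corollary 1.* In both settings $\mathrm{app}_K(\Theta^*)=0$. The risk of any estimator, averaged over the rearrangements of $\Theta^*$, is at least $R^*(\Theta^*;r)$. The law $\Pi$ is invariant under rearrangements, so $\mathbb E_\Pi R^*(\Theta^*;r)\le R_\Pi(r)$. For the same reason, $R^*(\Theta^*;r)$ is at most the minimax risk over $\mathcal C$ whenever $\Theta^*\in\mathcal C$. Apply (2). $\square$

### A.5. Proof of Theorem 3

Given $z_2^*$, the rows of $\Theta^*$ are independent with a common finitely supported law $\mu_1$. Let $I_1$ be $m_1$ times the conditional mutual information, given $z_2^*$, between one row and a sample of that row at rate $r/2=r_0$. Define $\mu_2$ and $I_2$ symmetrically.

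**Lemma 5.** *In the biclustering model, a sample $X$ at rate $r$ satisfies*

$$
I(\Theta^*;X)\ge I_1+I_2-4(J_1^2+J_2^2)\log N.
$$

*Proof.* We start from

$$
-I(\Theta^*;X)=\mathbb E\log\frac{\sum_z\pi^*(z)P^r_{\theta^*[z]}(X)}{P^r_{\Theta^*}(X)}.
\tag{16}
$$

Give the rows and columns independent fair bits $s_{1i}$ and $s_{2j}$. Call the entries with $s_{1i}=s_{2j}$ the *row part*, and the other entries the *column part*. Let $\Gamma_a$ be the group of permutations of $[m_a]$ that preserve the pairs $(z^*_{ai},s_{ai})$.

In each row, shuffle the row part of $X$, including its missing symbols, by a uniform element of $\Gamma_2$. In each column, shuffle the column part by a uniform element of $\Gamma_1$. All shuffles are independent. Conditionally on $z^*$ and the bits, they preserve the law of $X$. They also leave the denominator in (16) unchanged. By Jensen's inequality, averaging the numerator over the shuffles gives an upper bound on (16).

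Let $\Omega_i$ be the set of revealed positions in the row part of row $i$. Cancel the factors describing the observation pattern from numerator and denominator. When $z_{1i}=k$, the averaged contribution of this row part to the numerator is

$$
A_i(k;z_2)=\frac1{|\Gamma_2|}\sum_{\gamma\in\Gamma_2}\prod_{j\in\Omega_i}f_{\theta^*_{k,z_{2\gamma(j)}}}(X_{ij}).
$$

This is a probability density in $(X_{ij})_{j\in\Omega_i}$. It depends on $z_2$ only through the $\Gamma_2$-orbit $o$ of $z_2$. An orbit is determined by the counts of $J_2$ labels in $2J_2$ cells, so there are at most $N^{4J_2^2}$ orbits. The column part has the symmetric description.

We may enlarge the sum over $z$ by letting the two orbits vary independently of $z$. The sum then factorizes, and

$$
-I(\Theta^*;X)\le\mathbb E\log Z_1+\mathbb E\log Z_2,\qquad Z_1=\sum_o\prod_i\frac{\sum_k\pi_1^*(k)A_i(k;o)}{\prod_{j\in\Omega_i}f_{\Theta^*_{ij}}(X_{ij})},
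$$

with $Z_2$ defined symmetrically.

Condition on $z_2^*$, the bits and the observation pattern, but not on $z_1^*$. The revealed values in the row part then have joint density $\prod_iD_i$, where

$$
D_i=\sum_k\pi_1^*(k)\prod_{j\in\Omega_i}f_{\theta^*_{k,z^*_{2j}}}(X_{ij}).
$$

The group $\Gamma_2$ and the densities $A_i$ are fixed under this conditioning. Hence, for each $o$, the ratio $\prod_i\{\sum_k\pi_1^*(k)A_i(k;o)/D_i\}$ has conditional expectation at most one. Jensen's inequality gives

$$
\mathbb E\log Z_1\le4J_2^2\log N+\sum_i\mathbb E\log\frac{D_i}{\prod_{j\in\Omega_i}f_{\Theta^*_{ij}}(X_{ij})}.
$$

For each fixed $i$, the set $\Omega_i$ is independent of $z^*$ and contains each column independently with probability $r/2$. The last sum therefore equals $-I_1$. The same argument applies to $Z_2$. $\square$

Conditionally on $z^*$, apply Lemma 3 with $\Theta^\circ=\Theta^*$ and $\rho_a=\mu_a$. Given the labels of the other mode, the oracle problem consists of $m_a$ independent copies of the problem with prior $\mu_a$. Lemma 2, applied conditionally with $s=r_0$ and $T=t$, gives

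$$
\mathbb E\Phi_a(\mu_a)\le I_a+6b^2pNR_a(r_0).
$$

Take expectations in (15), using Lemma 1(iii) for the law $\Pi$ and then Lemma 5. The terms $I_1+I_2$ cancel, leaving

$$
\beta pN\,\mathbb E\,\mathrm{Loss}(\hat\xi)\le6b^2pN\big[R_1(r_0)+R_2(r_0)\big]+4+\mathrm{pen}(K)+4(J_1^2+J_2^2)\log N.
$$

Since $4\le\mathrm{pen}(K)$, this proves the last inequality in (4). The first holds because extra information cannot increase a Bayes risk. The second holds because $\hat\theta[z]$ with $z\sim\hat q$ is a randomized estimator.

To prove (5), let $r$ be any rate. For entry $(i,j)$, draw a label $\check z$ from the posterior of $z^*_{1i}$ given $z_2^*$ and the other entries of row $i$. Estimate the entry by $\theta^*_{\check z,z^*_{2j}}$. Let $P_k$ be the density of those other entries under class $k$, and write $w_k=\pi_1^*(k)$. For $k\ne k'$,

$$
P(z^*_{1i}=k,\check z=k'\mid z_2^*)=\int\frac{w_kP_k\,w_{k'}P_{k'}}{\sum_lw_lP_l}\le\frac12\sqrt{w_kw_{k'}}\int\sqrt{P_kP_{k'}}.
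$$

By (6), the last integral has expectation $(1-r\delta_{kk'})^{m_2-1}$. It is independent of $z^*_{2j}$, and averaging the loss at $(i,j)$ over $z^*_{2j}$ gives $\delta_{kk'}$. Summing over ordered pairs proves (5). $\square$

### A.6. Proof of Theorem 4

Let $S_a=\{i:z^*_{ai}=2\}$ and $k=\varepsilon m$. Then $|S_a|/k\to1$ in $L^2$.

*Part 1.* Fix $c_1\in(1,c)$. Given $S_2$, form the product of the likelihood ratios $f_{\theta_1}/f_{\theta_0}$ over the revealed entries of a row that lie in $S_2$. Assign the row to class 2 if this product exceeds $\varepsilon^{-c_1}$.

For a row of class 1, Markov's inequality bounds the conditional error probability given $S_2$ by $\varepsilon^{c_1}$. For a row of class 2, the number of factors is binomial with mean $c\log(1/\varepsilon)/\kappa\to\infty$. By the law of large numbers, the logarithm of the product, divided by $\log(1/\varepsilon)$, tends to $c$ in probability. The error probability for such a row therefore tends to zero.

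A misclassified row adds at most $|S_2|$ to $H$. Using Cauchy–Schwarz for the rows of class 2,

$$
R_1(p)\le\frac1m\big\{k\varepsilon^{c_1}+\varepsilon\,o(k)\big\}=o(\varepsilon^2).
$$

By symmetry, the same holds for $R_2$.

*Part 2.* Let $X$ denote the data. Comparison with the constant matrix $\theta_0$ gives

$$
I(z^*;X)\le\mathbb E\,KL(P^p_{\Theta^*}\|P^p_{\theta_0})=pk^2\kappa=ck\log(1/\varepsilon).
\tag{17}
$$

Suppose that some estimator has risk $o(\varepsilon^2)$ along a subsequence. Let $E$ be the set of entries at which it is closer to $\theta_1$ than to $\theta_0$ in Hellinger distance. Each entry of $E\triangle(S_1\times S_2)$ contributes at least $h^2(\theta_0,\theta_1)/4$ to $H$. Hence $\mathbb E|E\triangle(S_1\times S_2)|=o(k^2)$.

Let $\check S_1$ be the set of rows with at least $k/2$ entries in $E$, and define $\check S_2$ similarly. When $|S_2|\ge3k/4$, each row in $\check S_1\triangle S_1$ contains at least $k/4$ errors. The same holds for columns, so $|\check S_a\triangle S_a|/k\to0$ in probability. For fixed $\eta\in(0,1)$, the event

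$$
\mathcal E=\big\{|\check S_a|\le2k\ \text{ and }\ |\check S_a\cap S_a|\ge(1-\eta)k\ \text{ for }a=1,2\big\}
$$

thus has probability tending to one.

If $(\check S_1,\check S_2)$ were independent of $z^*$, a union bound over subsets of $\check S_a$ would bound the probability of $\mathcal E$ by $(2^{2k}\varepsilon^{(1-\eta)k})^2$. Data processing, applied to the indicator of $\mathcal E$, gives

$$
I(z^*;X)\ge P(\mathcal E)\big\{2(1-\eta)k\log(1/\varepsilon)-4k\log2\big\}-\log2.
$$

This contradicts (17) when $2(1-\eta)>c$.

*Part 3.* Since $(\alpha-1/2)c>1$, Part 1 gives $R_1(r_0)+R_2(r_0)=o(\varepsilon^2)$. With $K=J=(2,2)$, the remaining term in (4) is $O(m^{-3/2})=o(\varepsilon^2)$. $\square$
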